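\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{propA}{Proposition A.1}
\newtheorem*{lemmaA}{Lemma A.2}
\newcommand{\MAC}{\mathrm{MAC}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}

\title{\bf A Short Consistency Proof for the Maximum Adjusted Chi-squared Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistical model can be checked by comparing the data with a sample drawn from the
model. \citet{jiang2020} makes this comparison with the Maximum Adjusted Chi-squared
(MAC) statistic, and supports it by a theorem giving a deviation inequality, an upper
bound under the null and a lower bound under the alternative. We derive all three from
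one inequality for the square root of the statistic. Its proof takes a few lines and
uses only polar coordinates and Markov's inequality. The assumption that cell
probabilities stay away from zero is not needed, and the null bound improves from order
$\sqrt{n\log k}$ to order $\log k$, for $n$ observations and $k$ locations. The lower
bound requires a separation condition that the original statement omits, and we show
that it cannot be dropped.
\end{abstract}

\section{Introduction}
Chi-squared statistics are a basic tool for comparing two samples. They are sums of
ratios, and the random denominators may be close to zero. Must one control these
denominators in order to prove that such a statistic is close to its population value?
We show that for the Maximum Adjusted Chi-squared (MAC) statistic one need not, and
that the proof is simpler if one does not try.

An example shows what the denominators cost. Suppose that MAC is computed from $k=10$
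locations, and that the two probabilities of every cell add up to at least $\eta=0.05$.
Under the null hypothesis, Theorem~3 of \citet{jiang2020} bounds the 95\% quantile of
MAC by about $14900\sqrt n$. As MAC never exceeds $2n$, this is uninformative unless
$n>5\times10^7$. The argument below gives the bound $410$, for every $n$ and with no
condition on the cells.

MAC statistics were introduced by \citet{jiang2022} for variable screening with two
independent samples. \citet{jiang2020} changed the local statistic, applied it to model
checking, and stated the theorem studied here. The only earlier proof of that theorem
known to us is the original one. It splits the error of each ratio into a numerator
part and a denominator part, introduces an exceptional event for each, and bounds both
parts in terms of $\eta$. As printed, it also applies the lower bound $\eta$ to the
empirical frequencies, and counts the exceptional events of only one cell in four.
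These two points can be repaired. However, the inequality it produces implies the
stated null bound only when $k\to\infty$, because at the level $\sqrt{n\log k}$ its
right side is a power of $k$ that does not decrease with $n$. A fixed number of
locations would need a further argument.

Our proof estimates no ratio. If the square roots of the two counts in a cell have
polar coordinates $(\rho,\theta)$, then the cell contributes $(\rho\cos2\theta)^2$ to
the statistic. The function $\rho\cos2\theta$ is Lipschitz on the whole plane, so
$\sqrt{\MAC}$ is a Lipschitz function of the square roots of the counts. These have
Gaussian tails whatever the cell probabilities are. The result is a single inequality
with one free parameter, and each of the three assertions follows from a choice of that
parameter.

The ingredients are classical. \citet{matusita1955} based two-sample tests on square
roots of frequencies. The tail bound for the square root of a binomial variable is due
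to \citet{okamoto1959}; we include a short proof by the method of \citet{chernoff1952}.
Divided by $n$, the local statistic is the triangular discrimination between two
empirical distributions, which is well known to be comparable to their squared
Hellinger distance \citep{lecam1986,topsoe2000}. Tail bounds for the square root of the
one-sample Pearson statistic have been obtained from concentration of suprema of
empirical processes; see \citet[Section~4.2]{boucheron2009}. Our contribution is the
observation that the polar identity reduces the whole theorem to Okamoto's bound.

Section~2 recalls the statistic and states the results. Section~3 gives two examples on
the choice of locations, and Section~4 discusses the scope of the argument. The
complete proof is in Appendix~A.2.

\section{Two-sample Distribution Comparison}
We first fix the notation, which follows \citet{jiang2020}, and then state the
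square-root inequality and the consistency theorem.

\subsection{The MAC Statistic}
Let $\bD=(\mathbf X,\mathbf Y)$ and $\bD^*=(\mathbf X,\mathbf Y^*)$ be random vectors
in $R^p\times R^q$.

\medskip
\textbf{Problem A: Equality of Distributions.} \textit{The points $(\bx_m,\by_m)$,
$1\le m\le n$, are independent copies of $\bD$, and the points $(\bx_m,\by_m^*)$,
$1\le m\le n$, are independent copies of $\bD^*$. Decide between
$H_0$: $\bD$ and $\bD^*$ have the same distribution, and $H_1$: they do not.}

\medskip
\textbf{Remark 1.} \textit{The two samples share their covariates, so in general they
are dependent. Our proof allows any dependence between them.}

\medskip
Take $k\ge2$ nonrandom locations $\bL_i=(\bw_i,\bv_i)\in R^p\times R^q$. The locations
and their number may depend on $n$. With $d$ denoting distance, each pair $i<j$ gives
two conditions on a point $(\bx,\by)$,
\[
d(\bx,\bw_i)\le d(\bw_i,\bw_j)\qquad\text{and}\qquad d(\by,\bv_i)\le d(\bv_i,\bv_j).
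\]
They divide the space into four cells $A_c$, $c\in\{11,12,21,22\}$, where $A_{11}$ is
the cell on which both hold. Let $P_c$ and $Q_c$ count the points of the first and the
second sample in $A_c$. Put $p_c=\Pr(\bD\in A_c)$, $q_c=\Pr(\bD^*\in A_c)$ and
$r_c=p_c+q_c$. With $0/0=0$, the local statistic and its population version are
\[
S(\bL_i,\bL_j)=\sum_c\frac{(P_c-Q_c)^2}{P_c+Q_c},\qquad
S^p(\bL_i,\bL_j)=\sum_c\frac{(np_c-nq_c)^2}{np_c+nq_c}.
\]
Their maxima over $1\le i<j\le k$ are denoted by $\MAC$ and $\MAC^p$. Each term is at
most its own denominator, so both maxima lie in $[0,2n]$.

\subsection{Consistency}
Everything follows from the next inequality.

\begin{theorem}\label{root}
For every $t>0$,
\[
\Pr\Big(\big|\sqrt{\MAC}-\sqrt{\MAC^p}\big|>t\Big)<3k\,e^{-t^2/64}.
\]
\end{theorem}

It yields Theorem~3 of \citet{jiang2020} in the following sharper form.

\begin{theorem}\label{consist}
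Let $\epsilon>0$. For every $\delta\ge32n\epsilon$,
\begin{equation}\label{dev}
\Pr\big(|\MAC-\MAC^p|>\delta\big)<3k\,e^{-2n\epsilon^2}<4k^2e^{-n\epsilon^2/8}.
\end{equation}
In particular, if $r_c\ge\eta>0$ for all cells, then \eqref{dev} holds with
$\delta=\frac{4n\epsilon}{\eta}\big(\frac1\eta+2\big)$. Moreover, with no lower bound
on the $r_c$:
\begin{enumerate}
\item[(1)] Under $H_0$, we have $\Pr\big(\MAC>64(\log k+s)\big)<3e^{-s}$ for every
$s>0$, and $\Pr\big(\MAC\le128\sqrt{n\log k}\big)\to1$ as $n\to\infty$.
\item[(2)] Under $H_1$, suppose that the locations separate the two distributions, in
the sense that
\begin{equation}\label{sep}
\MAC^p\ge\gamma n\quad\text{for some $\gamma>0$ and all large $n$.}
\end{equation}
Then for these $n$, $\Pr(\MAC\ge\gamma n/4)>1-6e^{-\gamma n/256}$, which tends to $1$.
\end{enumerate}
Both limits hold for any sequence $k=k_n\ge2$, bounded or not.
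\end{theorem}

\textbf{Remark 2.} \textit{The original assertion (2) reads
$\Pr(\MAC>O(n))\to1$, meaning a lower bound of order $n$, and does not mention
\eqref{sep}. Without this condition it is false, even when $r_c\ge\eta>0$; see
Example~1. For fixed locations, \eqref{sep} says only that $p_c\ne q_c$ for some cell.
It is also necessary whenever $\log k=o(n)$, which is the range where the two orders
$\sqrt{n\log k}$ and $n$ distinguish the hypotheses. Indeed, in that range \eqref{dev}
gives $(\MAC-\MAC^p)/n\to0$ in probability, so a lower bound of order $n$ for $\MAC$
forces one for $\MAC^p$.}

\section{Examples}
The two examples below show the role of condition \eqref{sep}. In both, $Y=X+\xi$ and
$Y^*=-X+\xi^*$, where $X$, $\xi$ and $\xi^*$ are independent $N(0,1)$ variables, and
$d$ is the usual distance. Since $EXY=1$ and $EXY^*=-1$, the hypothesis $H_1$ holds.

\medskip
\textbf{Example 1: Locations that do not separate.} Take $k=2$, $\bL_1=(0,0)$ and
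$\bL_2=(1,1)$. The cells are defined by $|x|\le1$ and $|y|\le1$, and all four have
positive probability. They are invariant under $y\mapsto-y$, while $(X,Y^*)$ has the
distribution of $(X,-Y)$. Hence $\MAC^p=0$. By Theorem~\ref{root}, $\MAC$ is bounded in
probability, and so it does not grow like $n$.

\medskip
\textbf{Example 2: Locations that separate.} Exchange the two locations, so that
$A_{11}=[0,2]^2$. The ratio of the density of $(X,Y)$ to that of $(X,Y^*)$ is
$e^{2xy}$, which exceeds $1$ inside this square. Hence $p_{11}>q_{11}$, and
Theorem~\ref{consist}(2) applies.

\section{Discussion}
On the square-root scale, both the sensitivity of MAC to a count and the fluctuation of
that count are bounded independently of the cell probabilities. This is why one
inequality covers the null and the alternative, and why nearly empty cells need no
special treatment. The shape of the cells matters only for condition \eqref{sep}.
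Appendix~A.1 shows that a dense sequence of locations meets this condition for every
alternative.

Like the original theorem, our results concern two samples each of which is independent
and identically distributed. They do not account for estimating the parameters of the
working model from the same data, and they do not give the limit distribution of MAC.
The constants have not been optimized.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Discussion on the Separation Condition}
This subsection is not used in the proofs of Theorems~\ref{root} and~\ref{consist}. It
shows that the locations can be chosen in advance so that assertion (2) holds under
$H_1$ alone. The underlying fact, that balls determine a distribution, is also the
basis of the test of \citet{pan2018}.

\begin{propA}
Let $d$ be the Euclidean distance, and let the locations be the first $k_n\to\infty$
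terms of a sequence dense in $R^p\times R^q$. Then \eqref{sep} holds under every fixed
alternative.
\end{propA}

\begin{proof}
It is enough to find one pair $i<j$ with $p_{11}\ne q_{11}$, since this pair is used
for all large $n$. Suppose that there is none. For $a>0$, let $K_a$ be the product of
the closed balls of radius $a$ about the origins of $R^p$ and $R^q$. Given $\bz$ and
$h>0$, choose $\bL_i$ within distance $h$ of $\bz$, and then $j>i$ with both
$d(\bw_i,\bw_j)$ and $d(\bv_i,\bv_j)$ in $(a+h,a+2h)$. Then
$\bz+K_a\subset A_{11}\subset\bz+K_{a+3h}$, so
\[
\Pr(\bD\in\bz+K_a)\le p_{11}=q_{11}\le\Pr(\bD^*\in\bz+K_{a+3h}).
\]
Letting $h\downarrow0$ and using symmetry, we get
$\Pr(\bD\in\bz+K_a)=\Pr(\bD^*\in\bz+K_a)$. Divided by the volume of $K_a$, these are
the densities at $\bz$ of $\bD+a\mathbf U$ and $\bD^*+a\mathbf U$, where $\mathbf U$ is
an independent uniform point of $K_1$. These two vectors therefore have the same
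distribution, and letting $a\downarrow0$ contradicts $H_1$.
\end{proof}

\subsection{Proofs}

\begin{lemmaA}[\citealp{okamoto1959}]
If $N$ is binomial with mean $\mu$, then
$\Pr(|\sqrt N-\sqrt\mu|>s)\le2e^{-s^2}$ for every $s>0$.
\end{lemmaA}

\begin{proof}
We may assume $\mu>0$. Let $n$ be the number of trials, let $x>0$, and put
$z=\sqrt{x/\mu}$. Using $y\le e^{y-1}$ in each factor,
\[
Ez^{N-x}=\Big(1+\frac\mu n(z-1)\Big)^n\Big(\frac1z\Big)^x
\le e^{\mu(z-1)+x(1/z-1)}=e^{-(\sqrt x-\sqrt\mu)^2}.
\]
By Markov's inequality, this bounds $\Pr(N\ge x)$ if $x>\mu$ and $\Pr(N\le x)$ if
$x<\mu$. Take $\sqrt x=\sqrt\mu\pm s$, noting that the event $\sqrt N<\sqrt\mu-s$ is
empty if $s\ge\sqrt\mu$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{root}.}
For $(u,v)=(\rho\cos\theta,\rho\sin\theta)$, let
\[
g(u,v)=\frac{u^2-v^2}{\sqrt{u^2+v^2}}=\rho\cos2\theta,\qquad g(0,0)=0.
\]
This function is continuous, and away from the origin
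$|\nabla g|^2=\cos^22\theta+4\sin^22\theta\le4$. Hence $g$ is $2$-Lipschitz.

Let $M$ be the largest value of $|\sqrt N-\sqrt{EN}|$ as $N$ runs over the $8\binom k2$
binomial counts $P_c$, $Q_c$ of all pairs of locations. For each pair, $\sqrt S$ and
$\sqrt{S^p}$ are the Euclidean lengths of the vectors
\[
\big(g(\sqrt{P_c},\sqrt{Q_c})\big)_c\qquad\text{and}\qquad
\big(g(\sqrt{np_c},\sqrt{nq_c})\big)_c
\]
in $R^4$. Their coordinates differ by at most $2\sqrt2\,M$, so their lengths differ by
at most $\sqrt{32}\,M$. The same is then true of the maxima of these lengths over all
pairs. By Lemma~A.2 and the union bound,
\[
\Pr\Big(\big|\sqrt{\MAC}-\sqrt{\MAC^p}\big|>t\Big)
\le\Pr\big(M>t/\sqrt{32}\big)<8k^2e^{-t^2/32}.
\]
A probability is at most its own square root, and $\sqrt8<3$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{consist}.}
Since $\MAC$ and $\MAC^p$ are at most $2n$,
\[
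|\MAC-\MAC^p|\le\sqrt{8n}\,\big|\sqrt{\MAC}-\sqrt{\MAC^p}\big|.
\]
So \eqref{dev} follows from Theorem~\ref{root} with $t=32n\epsilon/\sqrt{8n}$, for
which $t^2/64=2n\epsilon^2$. The four $r_c$ of a partition add up to $2$. Thus any
common lower bound satisfies $\eta\le1/2$, and
$\frac{4n\epsilon}{\eta}(\frac1\eta+2)\ge32n\epsilon$.

(1) Under $H_0$ we have $\MAC^p=0$, and $t^2=64(\log k+s)$ gives the first claim. Now
take $s=\sqrt{n\log k}\ge\sqrt{n\log2}$. If $\log k\le n$, then $\log k\le s$, and so
$\Pr(\MAC>128s)<3e^{-s}$. If $\log k>n$, this probability is zero, because
$\MAC\le2n<128s$. Since $s\to\infty$, the second claim follows.

(2) Choose a pair of locations with $S^p\ge\gamma n$; this choice does not depend on
the data. Apply Theorem~\ref{root} to this pair alone, with $k=2$ and
$t=\sqrt{\gamma n}/2$. Since $\MAC\ge S$,
\[
\Pr(\MAC<\gamma n/4)\le\Pr\big(\sqrt{S^p}-\sqrt S>t\big)<6e^{-\gamma n/256}.
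\]
This completes the proof. \qed

\end{document}
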